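# Why Routers Stay Symmetric: A Short Proof for Wide Mixtures of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Dhir, Cevher and Vankadara (2026) showed that a soft Mixture-of-Experts (MoE) under $\mu$P-MoE scaling cannot specialise at infinite width: its gates agree, its experts share one distribution, and a softmax router receives no gradient. Their proof computes the limiting training dynamics from two Tensor Program Master Theorems. We give a short, self-contained proof that treats SGD and Adam together and never computes these dynamics. A law of large numbers and a rank-one Gaussian identity show that every scalar produced in training converges almost surely to a constant. Since the experts are exchangeable, these constants cannot depend on the expert. We also give direct proofs of the two accompanying results, on saturation under the Standard Parameterisation and on Top-$K$ routing.

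## 1. Introduction

An MoE relies on its router to tell experts apart. Dhir et al. (2026) asked whether the router can still do so when the width grows and the number of experts is fixed. Under the Standard Parameterisation (SP), the gate saturates after one step. Under $\mu$P-MoE, soft routing remains symmetric at every finite time. Top-$K$ routing breaks this symmetry at initialisation.

The symmetry result, their Proposition 3, is the main theorem considered here. It is the only one of the three that concerns the whole of training, and its proof has three stages. Training is written as a Tensor Program, once for SGD and once for Adam. The Master Theorems (Yang and Hu, 2021; Yang and Littwin, 2023) turn these programs into limiting recursions. An induction then checks that the recursions treat all experts alike. The first two stages occupy some three hundred numbered equations, apart from the proofs of the Master Theorems.

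Our starting point is that two random sequences with the same distributions cannot converge to different constants. It therefore suffices to show that deterministic limits *exist*, which takes two short lemmas.

This paper contributes:

- A proof of the symmetry theorem for both gates and both optimisers, including the existence of almost sure limits. Beyond elementary probability, it uses only the operator norm bound for a Gaussian matrix.
- A proof of SP saturation that also excludes ties between the diverging logits.
- The exact law of the initial Top-$K$ selection at every width.

## 2. Setup

The width is $n$. The number of experts $m\ge2$, the input and output dimensions, the minibatches and the number of steps are fixed. The loss $\mathcal L$ is continuously differentiable in the network output.

**Definition 1** *The soft MoE block without router bias maps $\xi\in\mathbb R^{d_{\rm in}}$ to $f\in\mathbb R^{d_{\rm out}}$ through*

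$$
x=W^1\xi,\quad z=W^2x,\quad g=G(z),\quad y_k=W^{3,k}x,\quad y=\sum_{k=1}^m g_ky_k,\quad f=W^4y.
$$

*Here $x,y_k\in\mathbb R^n$, $z\in\mathbb R^m$, and $G$ is the softmax or the coordinatewise sigmoid.*

The gradients of the loss with respect to the output, gates and logits are

$$
\chi=\nabla\mathcal L(f),\qquad q_k=\chi^\top W^4y_k,\qquad \rho=G'(z)^\top q. \tag{1}
$$

The router gradient is $\nabla_{W^2}\mathcal L=\rho x^\top$.

Weights are initially independent, with law $\mathcal N(0,n^{-2b_\ell})$ in layer $\ell$. At step $t$, a weight whose gradients so far are $a=(a_0,\dots,a_t)$ changes by $-\eta n^{-c_\ell}Q_t(n^{d_\ell}a)$, where $\eta>0$. For SGD, $Q_t(a)=a_t$ and $d_\ell=0$. For Adam, we allow either convention

$$
Q_t(a)=\frac{\lambda(a)}{\nu(a)+\epsilon}\qquad\text{or}\qquad Q_t(a)=\frac{\lambda(a)}{\sqrt{\nu(a)^2+\epsilon^2}}.
$$

Here $\lambda$ and $\nu^2$ are the bias-corrected moving averages of the $a_s$ and the $a_s^2$, with $\beta_1\in[0,1)$, $\beta_2\in(0,1)$ and $\epsilon>0$. The exponents are:

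| | $(b_1,\dots,b_4)$ | $(c_1,\dots,c_4)$ | $(d_1,\dots,d_4)$ |
|---|---|---|---|
| SP | $(0,\frac12,\frac12,\frac12)$ | $(c,c,c,c)$ | $(d,d,d,d)$ |
| $\mu$P-MoE, SGD | $(0,1,\frac12,1)$ | $(-1,1,0,1)$ | $(0,0,0,0)$ |
| $\mu$P-MoE, Adam | $(0,1,\frac12,1)$ | $(0,1,1,1)$ | $(1,0,1,0)$ |

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. On $\mathbb R^n$ we use

$$
\langle x,y\rangle=x^\top y/n,\qquad \|x\|^2=\langle x,x\rangle,\qquad x\otimes y=xy^\top/n.
$$

The symbols $o_p,O_p,\Omega_p,\Theta_p$ denote orders in probability.

## 3. Soft-Routing MoEs

Our propositions carry the same numbers as their counterparts in Dhir et al. (2026).

### 3.1. SP saturates the gate in one step

As in their derivation, we take one step on one example with $\xi\ne0$ and evaluate the network there again. A superscript $+$ marks values after the step. They assume pseudo-Lipschitz nonlinearities and $\chi=\Theta(1)$. Correspondingly, for this proposition only, we assume that $\nabla\mathcal L$ has polynomial growth and is nonzero almost everywhere. Squared error and cross-entropy both qualify.

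**Proposition 2 (Saturation under SP)** *Use SP with SGD or Adam, and suppose that $\|x^+-x\|=\Theta_p(1)$. Then every $|z_k^+|$, and every $|z_k^+-z_j^+|$ with $j\ne k$, is $\Omega_p(\sqrt n)$. The distance from $g^+$ to the one-hot vectors (softmax) or binary vectors (sigmoid) tends to zero in probability, and so does the router gradient after the step.*

The proof is in Appendix C.1. For SGD the router's own update dominates, giving $n^{-3/2}z^+=-\eta|\xi|^2\rho+o_p(1)$. The coordinates of $\rho$ remain distinct and nonzero in the limit.

### 3.2. $\mu$P-MoE keeps the experts symmetric

**Proposition 3 (Main theorem: symmetry under $\mu$P-MoE)** *Train the block of Definition 1 under $\mu$P-MoE with SGD or Adam. Fix a step $t$ and an example, which need not occur in training. Almost surely, as $n\to\infty$:*

1. *Each of $z_k,g_k,q_k,\rho_k$ and $W^4y_k$ converges to a deterministic limit independent of $k$. In particular $g\to C_t\mathbf 1$. For softmax $C_t=1/m$, and for sigmoid $C_0=1/2$.*
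2. *The empirical distribution of the coordinates of $y_k$ converges weakly to a deterministic law independent of $k$.*
3. *For softmax, $\rho\to0$, and each row of the router gradient tends to zero in $\|\cdot\|$. So does each row of the normalised displacement $n(W^2_t-W^2_0)$.*

The proof consists of Appendices B and C.2. We approximate each vector arising in training by a fixed function applied to the rows of an array of independent Gaussians. Inner products then converge by the law of large numbers.

The only operation that threatens this description is multiplication by an initial expert matrix. To perform it, we reveal the matrix in one direction and append the result to the array. We never need to know which functions arise.

## 4. Sparse MoEs

A sparse router keeps the $K$ experts with the largest logits, where $1\le K<m$. This choice ignores the common scale of the logits, so it survives their collapse to zero.

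**Proposition 4 (Random Top-$K$ selection)** *At initialisation under $\mu$P-MoE, with $\xi\ne0$, we have $z\to0$ almost surely and $\sqrt n\,z\Rightarrow\varepsilon\sim\mathcal N(0,|\xi|^2I_m)$. At every width, $\operatorname{TopK}(z)$ has the law of $\operatorname{TopK}(\varepsilon)$, which is uniform on the $K$-element subsets of $\{1,\dots,m\}$.*

The proof is in Appendix D.

## 5. Discussion

Soft routing stays symmetric under $\mu$P-MoE because the experts are exchangeable and the gates have deterministic limits. The experts are also exchangeable under SP and under Top-$K$ routing. There the gates remain random at large width, so a single run can favour particular experts.

Our argument does not produce the explicit limiting recursions of Dhir et al. (2026). Those remain useful for calculating quantities such as the sigmoid constant $C_t$, but none of the three propositions requires them.

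## Appendix Roadmap

- **Appendix A** discusses earlier work and the sources of our ideas.
- **Appendix B** proves that deterministic limits exist under $\mu$P-MoE.
- **Appendix C** proves saturation (C.1) and symmetry (C.2). The main theorem needs only B and C.2.
- **Appendix D** treats Top-$K$ routing.

## Appendix A. Full Related Work

The three phenomena and the $\mu$P-MoE scaling are due to Dhir et al. (2026). Vankadara et al. (2026) study the fixed-expert regime through dynamical mean field theory and also report the collapse to uniform routing. Earlier, Bordelon et al. (2024) derived an analogous collapse of attention heads by induction on mean field equations. The preprint *Collective modes of expert differentiation* notes that equivariant updates preserve an exactly symmetric state. Independently initialised experts are symmetric only in law, so a limit theorem is needed as well. The principle that deterministic limits inherit symmetries in law is folklore.

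Appendix B is a reduced form of the Gaussian conditioning method of Bolthausen (2014) and Bayati and Montanari (2011), which also underlies the Master Theorem of Yang (2020). Its closest precursor is the simulation algorithm of Lu (2021). That algorithm represents a matrix as a low-rank part plus a projected fresh Gaussian matrix, and updates the representation one direction at a time. Mosig García (2026) uses rank-one conditioning to prove quantitative limits for backward passes and kernel-regime training, assuming non-degeneracy. Reeves (2025) couples first-order methods to Gaussian comparison processes. The view of Adam updates as nonlinear outer products comes from Yang and Littwin (2023), and Bergna et al. (2026) use the Lipschitz continuity of the update map in stability estimates.

Conditioning proofs usually have to control singular Gram matrices, through rank stability (Yang, 2020) or perturbation (Javanmard and Montanari, 2012). We replace each vector by its row-wise approximation before conditioning. The degenerate case then amounts to multiplying by zero. No Gram matrix is inverted and no Onsager correction is identified.

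## Appendix B. Existence of the Infinite-Width Limit

A *Gaussian matrix* will mean an $n\times n$ matrix $B$ with independent $\mathcal N(0,1/n)$ entries. It satisfies $\mathbb P(\|B\|_{\rm op}>3)\le e^{-n/2}$ (Davidson and Szarek, 2001, Theorem II.13). By Borel–Cantelli, almost surely

$$
\|B\|_{\rm op}\le3\quad\text{for all large }n. \tag{2}
$$

Different widths may be coupled in any way, and we enlarge the probability space when we need auxiliary Gaussians.

### B.1. One recursion for SGD and Adam

Let $u_i$ be the columns of $W^1$, let $r_k$ and $v_j$ be the rows of $nW^2$ and $nW^4$, and put $A_k=W^{3,k}$. Initially these are independent standard Gaussian vectors and Gaussian matrices. The forward and backward passes read

$$
\begin{gathered}
x=\sum_i\xi_iu_i,\quad z_k=\langle r_k,x\rangle,\quad g=G(z),\quad y_k=A_kx,\quad y=\sum_kg_ky_k,\quad f_j=\langle v_j,y\rangle,\\
\chi=\nabla\mathcal L(f),\quad w=\sum_j\chi_jv_j,\quad q_k=\langle w,y_k\rangle,\quad \rho=G'(z)^\top q,\quad p=\sum_k(\rho_kr_k+g_kA_k^\top w).
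\end{gathered} \tag{3}
$$

The gradients of the four layers are $p\xi^\top/n$, $\rho x^\top$, $g_kwx^\top/n$ and $\chi y^\top$. Substituting either $\mu$P-MoE row of the table gives

$$
\Delta u_i=-\eta Q_t[\xi_ip],\quad \Delta r_k=-\eta Q_t[\rho_kx],\quad \Delta A_k=-\frac\eta nQ_t[n\,g_k\,w\otimes x],\quad \Delta v_j=-\eta Q_t[\chi_jy]. \tag{4}
$$

The brackets mean that $Q_t$ acts entrywise on the minibatch averages of the enclosed quantity at steps $0,\dots,t$.

We use only that $Q_t$ is Lipschitz and $Q_t(0)=0$. This is clear for SGD. For Adam, write $Q_t=\lambda/D$. Since $\lambda$ is linear and $\nu$ is a norm, $Q_t$ is bounded and $D\ge\epsilon$ is Lipschitz. The claim follows from

$$
\epsilon\,|Q_t(a)-Q_t(b)|\le|\lambda(a-b)|+|Q_t(b)|\,|D(a)-D(b)|.
$$

### B.2. Tame quantities

Let $\Gamma$ be an array of independent standard Gaussians with rows $\Gamma_1,\dots,\Gamma_n$ and a fixed number of columns. A *profile* is a Borel function of polynomial growth that does not depend on $n$. Profiles $\phi$ of one row and $\Phi$ of two rows define a vector and a matrix:

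$$
\phi(\Gamma)_\alpha=\phi(\Gamma_\alpha),\qquad \Phi(\Gamma)_{\alpha\beta}=\Phi(\Gamma_\alpha,\Gamma_\beta)/n.
$$

**Definition 5 (Tameness)** *A scalar is tame if it converges almost surely to a constant. A vector $x$ is tame if $\|x-\phi(\Gamma)\|\to0$ almost surely for some profile $\phi$. A matrix $M$ is tame if $\|M-\Phi(\Gamma)\|_F\to0$ almost surely for some profile $\Phi$.*

Appending an independent Gaussian column to $\Gamma$ preserves tameness.

**Lemma 6** *The following operations take tame arguments to tame results:*

1. *functions of scalars that are continuous at the limit point;*
2. *transposition, and linear combinations with tame coefficients;*
3. *$F(x_0,\dots,x_t)$ and $F(nM_0,\dots,nM_t)/n$, for a Lipschitz $F$ applied entrywise;*
4. *$x\otimes y$, $\langle x,y\rangle$ and $Mx$.*

*If $x,y$ have profiles $\phi,\psi$, then $\langle x,y\rangle\to\mathbb E\,\phi(\Gamma_1)\psi(\Gamma_1)$.*

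**Proof** For a profile $\Phi$, put $\bar\Phi(a)=\mathbb E\,\Phi(a,\Gamma_1)$ and

$$
\delta_\alpha=\frac1n\sum_{\beta}\big(\Phi(\Gamma_\alpha,\Gamma_\beta)-\bar\Phi(\Gamma_\alpha)\big).
$$

Given $\Gamma_\alpha$, the terms with $\beta\ne\alpha$ are independent and centred. All terms have finite moments, so $\mathbb E\delta_\alpha^4=O(n^{-2})$. By Jensen's inequality $\mathbb E\|\delta\|^4=O(n^{-2})$, which is summable. Hence

$$
\|\delta\|\to0\quad\text{almost surely}. \tag{5}
$$

Suppose first that the vector and matrix arguments equal their profile versions exactly. Applying (5) to $(a,b)\mapsto\phi(b)\psi(b)$ handles inner products, and applying it to $(a,b)\mapsto\Phi(a,b)\phi(b)$ handles $Mx$. The other operations act directly on profiles, with scalars replaced by their limits.

It follows that tame vectors have almost surely bounded norms. So do tame matrices, because $|\Phi(a,b)|\le\phi(a)\phi(b)$ for some profile $\phi$, whence $\|\Phi(\Gamma)\|_F\le\|\phi(\Gamma)\|^2$. Finally, the operations in 2–4 are Lipschitz on bounded sets, uniformly in $n$. For those in 4 this follows from

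$$
\|x\otimes y\|_F=\|x\|\|y\|,\qquad|\langle x,y\rangle|\le\|x\|\|y\|,\qquad\|Mx\|\le\|M\|_F\|x\|.
$$

Vanishing errors in the arguments therefore cause vanishing errors in the results. ∎

### B.3. Multiplication by an initial expert

We maintain the following description of the initial expert matrices:

$$
A_k(0)=L_k+P_kB_kR_k,\qquad k=1,\dots,m. \tag{6}
$$

Here $L_k$, $P_k-I$ and $R_k-I$ are tame, and the $B_k$ are Gaussian matrices independent of one another and of $\Gamma$.

**Lemma 7** *Suppose that (6) holds and $x$ is tame. Let $A$ be some $A_k(0)$ or its transpose. After appending at most one column to $\Gamma$, the vector $Ax$ is tame and a description of the form (6) still holds.*

**Proof** Transposition preserves the form (6), so write $A=L+PBR$. By Lemma 6, it suffices to make $BRx$ tame. Let $\phi$ be a profile of $Rx$. By (2), $\|BRx-B\phi(\Gamma)\|\to0$ almost surely, however $x$ depends on $B$. If $\phi=0$ almost everywhere, we are done.

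Otherwise $\|\phi(\Gamma)\|$ has a positive limit. Put $e=\phi(\Gamma)/\|\phi(\Gamma)\|$, with $e=\mathbf 1$ when the denominator vanishes. Then $e$ is tame and is a function of $\Gamma$, and $\Pi=I-e\otimes e$ is the orthogonal projection onto $e^\perp$. Draw a fresh standard Gaussian vector $\gamma'$ and set

$$
\gamma=Be,\qquad B'=B\Pi+\gamma'\otimes e.
$$

Condition on $\Gamma$ and the other matrices $B_j$. Orthogonal components of each Gaussian row of $B$ are independent. Thus $\gamma$ is a standard Gaussian vector, and $B'$ is a Gaussian matrix independent of $\gamma$. Their joint law does not depend on the conditioning, so they are also independent of $\Gamma$ and the other $B_j$.

Append $\gamma$ to $\Gamma$. Then $B\phi(\Gamma)=\|\phi(\Gamma)\|\gamma$ is tame. Moreover $B=\gamma\otimes e+B'\Pi$, so

$$
A=\big[L+(P\gamma)\otimes(R^\top e)\big]+P\,B'\,\big[R-e\otimes(R^\top e)\big].
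$$

By Lemma 6, this has the form (6). ∎

**Corollary 8** *At any fixed step and example, every scalar and vector in (3) is tame.*

**Proof** Start with the initial $u_i,r_k,v_j$ as the columns of $\Gamma$, and with $L_k=0$ and $P_k=R_k=I$. Write $A_k=A_k(0)+M_k$, where $M_k$ starts at zero and accumulates the updates. Then (3) and (4), up to the given step, form a fixed finite sequence of operations. Each is covered by Lemma 6 or Lemma 7. ∎

## Appendix C. Derivation of the Soft-Routing Results

### C.1. SP: proof of Proposition 2

In this subsection $r_k$ and $v_j$ are the rows of $\sqrt nW^2$ and $\sqrt nW^4$, so they are again standard Gaussian. With $\chi,\rho$ as in (1), put $w=\sum_j\chi_jv_j$ and $p=\sum_k(\rho_kr_k+g_kA_k^\top w)$. Then $\nabla_{W^1}\mathcal L=n^{-1/2}p\xi^\top$.

Introduce a dummy index with $r_0=0$ and $\rho_0=z_0=z_0^+=0$. It suffices to prove

$$
|z_j^+-z_k^+|=\Omega_p(\sqrt n)\qquad\text{for distinct }j,k\in\{0,\dots,m\}. \tag{7}
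$$

Indeed, with probability tending to one, the entries of $G'(z^+)$ and the distance from $g^+$ to a saturated gate are then $O(e^{-n^{1/4}})$. The other factors in the router gradient are polynomially bounded in probability.

**The logit gradients are separated.** Put $o_k=W^4y_k$. Given $x$ and the $y_k$, the vector $(z,o_1,\dots,o_m)$ is centred Gaussian, and its covariance tends to $|\xi|^2I$. It therefore converges in law to $\mathcal N(0,|\xi|^2I)$, and $\rho$ is a continuous function of it.

Under the limiting law, $f=\sum_kg_ko_k$ has a density, so $\chi\ne0$ almost surely. Given $(z,f)$, the vector $q$ is Gaussian with covariance $|\xi|^2|\chi|^2(I-gg^\top/|g|^2)$. We have $\rho_k=g_k(q_k-\chi^\top f)$ for softmax and $\rho_k=g_k(1-g_k)q_k$ for sigmoid. Thus $\rho_k-\rho_j$ is conditionally affine in $q$. Its coefficient vector is nonzero and has either a zero entry or entries of both signs, so it is not parallel to the positive vector $g$. The limit of $\rho_k-\rho_j$ therefore has no atom at zero, and

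$$
|\rho_k-\rho_j|=\Theta_p(1)\qquad\text{for distinct }j,k\in\{0,\dots,m\}. \tag{8}
$$

**The backward vector is nearly Gaussian.** Let $\mathcal F$ be generated by $W^1,W^4,z$ and the $y_k$. As in Lemma 7, resample the components along $x$ of each $r_k$ and each row of $A_k$. This gives copies $\tilde r_k,\tilde A_k$ independent of $\mathcal F$, with $\|r_k-\tilde r_k\|=O_p(n^{-1/2})$. Put $\tilde p=\sum_k(\rho_k\tilde r_k+g_k\tilde A_k^\top w)$. Given $\mathcal F$, the pairs $(\tilde r_{k\alpha},\tilde p_\alpha)$ are centred Gaussian and independent over $\alpha$, with

$$
\operatorname{Cov}(\tilde r_{k\alpha},\tilde p_\alpha)=\rho_k,\qquad \operatorname{Var}\tilde p_\alpha=s^2:=|\rho|^2+|g|^2\|w\|^2=\Theta_p(1).
$$

The difference $p-\tilde p$ is parallel to $x$. Both $\langle x,\tilde p\rangle$ and $\langle x,p\rangle=n^{-1/2}(\rho^\top z+\chi^\top f)$ are $O_p(n^{-1/2})$. Hence

$$
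p=\tilde p+\theta x,\qquad\theta=O_p(n^{-1/2}). \tag{9}
$$

**SGD.** Here $x^+=x-\eta n^{-c-1/2}|\xi|^2p$. Since $\|p\|=\Theta_p(1)$, the hypothesis forces $c=-1/2$. Then $\langle x,x^+\rangle=|\xi|^2+o_p(1)$, and $W^2x^+=O_p(\sqrt n)$ by Cauchy–Schwarz. Therefore

$$
z^+=W^2x^+-\eta n^{3/2}\langle x,x^+\rangle\rho=-\eta n^{3/2}\big(|\xi|^2\rho+o_p(1)\big),
$$

and (7) follows from (8).

**Adam.** When Adam acts like a sign function, two logits can tie at leading order, so a further argument is needed. The map $Q=Q_0$ is odd, bounded and concave on $[0,\infty)$, with a bounded, continuous, positive derivative. Put $c_*=\min(d-\frac12,0)$. Then

$$
x^+=x-n^{c_*-c}\psi_n(p),\qquad\psi_n(u)=\eta n^{-c_*}\sum_i\xi_iQ(n^{d-1/2}\xi_iu).
$$

The functions $\psi_n$ are odd and increasing, with $\inf_n\psi_n(1)>0$. They are uniformly Lipschitz if $d\le\frac12$ and uniformly bounded otherwise.

After discarding an event in $\mathcal F$ of arbitrarily small probability, we may assume that $s$, $\|x\|$ and the differences in (8) lie in a fixed compact subset of $(0,\infty)$. Let $Z$ be standard Gaussian. The second, third and fourth absolute moments of $\psi_n(sZ)$ are then bounded above and away from zero, and so is $\kappa=\mathbb E_Z[Z\psi_n(sZ)]/s$. The maps $u\mapsto\mathbb E_Z\psi_n(sZ+u)$ are uniformly Lipschitz, by Gaussian smoothing in the bounded case.

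By (9) and monotonicity, with probability tending to one, for all $\alpha$,

$$
|\psi_n(p_\alpha)-\psi_n(\tilde p_\alpha)|\le\delta_\alpha:=\psi_n(\tilde p_\alpha+n^{-1/4}|x_\alpha|)-\psi_n(\tilde p_\alpha-n^{-1/4}|x_\alpha|).
$$

We have $\mathbb E[\delta_\alpha\mid\mathcal F]\le Cn^{-1/4}|x_\alpha|$. Also $\|\delta\|=o_p(1)$, directly in the Lipschitz case and from $\delta_\alpha^2\le C\delta_\alpha$ in the bounded case. Chebyshev's inequality, given $\mathcal F$, now yields

$$
\|\psi_n(p)\|=\Theta_p(1),\qquad\langle r_k,\psi_n(p)\rangle=\kappa\rho_k+o_p(1).
$$

The first relation forces $c=c_*$.

Order the pair so that $\rho_k>\rho_j$. The number $a_\alpha=\eta n^{-c}[Q(n^d\rho_kx_\alpha)-Q(n^d\rho_jx_\alpha)]$ has the sign of $x_\alpha$. Define

$$
\Lambda=\kappa(\rho_k-\rho_j)\sqrt n+\sum_\alpha|a_\alpha x_\alpha|\ \ge\ \sqrt n/C,\qquad S=\Lambda^{-1}\sum_\alpha a_\alpha\psi_n(\tilde p_\alpha).
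$$

Since $\sum_\alpha|a_\alpha|\delta_\alpha$ has conditional mean at most $Cn^{-1/4}\Lambda$,

$$
\begin{aligned}
z_j^+-z_k^+&=z_j-z_k+\sqrt n\,\langle r_k-r_j,\psi_n(p)\rangle+\sum_\alpha a_\alpha\big(x_\alpha-\psi_n(p_\alpha)\big)\\
&=\Lambda\big(1-S+o_p(1)\big).
\end{aligned} \tag{10}
$$

It remains to keep $S$ away from $1$. We first check that $b=\max_\alpha|a_\alpha|/\Lambda$ is $o_p(1)$.

- If $d>0$, then $|a_\alpha|\le Cn^{-c}=o(\sqrt n)$.
- If $d\le0$, the mean value theorem gives $|a_\alpha|\le C\sqrt n|x_\alpha|\le Cn$, and $|a_\alpha|\ge\sqrt n/C$ whenever $1\le|x_\alpha|\le2$. A positive fraction of coordinates satisfies this with probability tending to one, and then $\Lambda\ge n^{3/2}/C$.

Given $\mathcal F$, the variable $S$ is a sum of independent centred terms $X_\alpha$. Let $\sigma^2$ be its variance. By the Berry–Esseen theorem, its distribution function is within $C\sigma^{-3}\sum_\alpha\mathbb E[|X_\alpha|^3\mid\mathcal F]\le Cb/\sigma$ of that of $\mathcal N(0,\sigma^2)$. Together with Chebyshev's inequality, this gives, for $0<h\le\frac12$,

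$$
\mathbb P(|S-1|\le h\mid\mathcal F)\le\min\{4\sigma^2,\ (h+Cb)/\sigma\}\le2(h+Cb)^{2/3}.
$$

Thus $|1-S|=\Omega_p(1)$, and (10) proves (7). ∎

A router bias of order one, before and after the step, changes nothing in this proof. It shifts the argument of $G$ at initialisation and adds $O_p(1)$ to the updated logits.

### C.2. $\mu$P-MoE: proof of Proposition 3

Permuting the pairs $(r_k,A_k)$ preserves the initial law and commutes with (3) and (4). Hence $z_k$ and $z_j$ have the same law at every width and step. By Corollary 8 both converge to constants, so these constants are equal. The same applies to $g_k,q_k,\rho_k$ and the coordinates $\langle v_i,y_k\rangle$ of $W^4y_k$. Softmax gates sum to one, so their common limit is $1/m$. At initialisation $r_k$ and $x$ have independent centred profiles, so $z\to0$ and sigmoid gates tend to $1/2$. This proves part 1.

Let $\phi_k$ be a profile of $y_k$. For bounded Lipschitz $F$, Lemma 6 gives $\langle\mathbf 1,F(y_k)\rangle\to\mathbb E F(\phi_k(\Gamma_1))$ almost surely. By the same symmetry, this limit is independent of $k$. Taking a countable convergence-determining family of functions $F$ proves part 2.

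For softmax, part 1 gives

$$
\rho_k=g_k\sum_jg_j(q_k-q_j)\to0.
$$

Thus $\|\rho_kx\|\to0$ at each step and example. Since $Q_t$ is Lipschitz and vanishes at zero, (4) gives $\|\Delta r_k\|\to0$. Summing over the finitely many steps proves part 3. ∎

**Remark 9 (Smaller learning rates)** The factor $\eta$ enters (4) only as a tame coefficient. The proof therefore also covers layerwise factors $\eta_\ell(n)$ with any finite limits. In particular, it covers all exponents $c_\ell$ at least as large as those of $\mu$P-MoE.

## Appendix D. Proof of Proposition 4

At initialisation, $x\ne0$ almost surely and $x$ is independent of the $r_k$. The variables $\zeta_k=r_k^\top x/|x|$ are therefore independent standard Gaussians at every width, and

$$
z=n^{-1/2}\|x\|\,\zeta.
$$

Since $\|x\|\to|\xi|$ almost surely, we have $\sqrt n\,z\Rightarrow\mathcal N(0,|\xi|^2I_m)$. Gaussian tails and Borel–Cantelli give $z\to0$ almost surely. Positive scaling preserves order, so $\operatorname{TopK}(z)=\operatorname{TopK}(\zeta)$. The coordinates of $\zeta$ are exchangeable and almost surely distinct, so this set is uniform. ∎
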